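\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[breaklinks=true]{hyperref}
\usepackage{fullpage}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Poly}{\mathsf{P}}
\newcommand{\CL}{\mathsf{CL}}
\newcommand{\LQ}{\mathsf{LQ}}
\newcommand{\MINBA}{\mathsf{MINBA}}
\newcommand{\MANYONELQ}{\mbox{\sf MANY-ONE-LQ}}
\newcommand{\ONEONELQ}{\mbox{\sf ONE-ONE-LQ}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\on}{\operatorname{on}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}

\begin{document}
\title{Relaxed Stability with Few Blocking Agents:\\ A Cube-Root Approximation under the CL-Restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Relaxed Stability with Few Blocking Agents}
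\institute{}
\maketitle

\begin{abstract}
We study two-sided matching of $n$ agents to resources that have lower-quotas as well as upper-quotas. Meeting the lower-quotas may force some agents into blocking pairs, and the goal is to keep the number of such agents small. Hamada, Iwama and Miyazaki (ESA 2011) introduced this problem under the $\CL$-restriction, in which every resource with a positive lower-quota has a complete preference list, and gave a $\sqrt n$-approximation. To our knowledge this ratio has not been improved since.

Under the same restriction, we give a deterministic $O(n^{1/3})$-approximation for arbitrary quotas. The output is also \emph{relaxed stable}. The algorithm rounds a lifted linear program, using a bottleneck property of stable matchings under the deletion of agents. We also show that the problem is $\NP$-hard to approximate within $1+1/e-\epsilon$. Our ratio is in fact $O(p^{1/3})$, where $p\le n$ counts the agents that a stable matching assigns in excess of the lower-quotas. An exponent of $p$ below $1/4$ would improve on the algorithm of Chlamt\'a\v{c}, Dinitz and Makarychev for Minimum $k$-Union.
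\end{abstract}

\section{Introduction}\label{sec:intro}

In many allocation problems a resource cannot function without a minimum number of agents. Hospitals that need residents and courses that need teaching assistants are standard examples. A stable matching may ignore such demands, and then some agents have to be placed where they have a legitimate complaint. This paper asks how few such agents an efficient algorithm can achieve.

We use the terminology of Limaye~\cite{Limaye21}. A $\MANYONELQ$ instance is a bipartite graph $G$ on a set $\A$ of $n$ agents and a set $\B$ of resources, in which each vertex strictly orders its neighbours. Each resource $b$ has integer quotas $0\le q^-(b)\le q^+(b)$, and it is an \emph{$\LQ$ resource} if $q^-(b)>0$. The instance is $\ONEONELQ$ if all upper-quotas equal $1$. A \emph{matching} $M$ gives each agent $a$ at most one neighbour $M(a)$, and each resource $b$ a set $M(b)$ of at most $q^+(b)$ neighbours. It is \emph{feasible} if $|M(b)|\ge q^-(b)$ for all $b$. Resource $b$ is \emph{under-subscribed} if $|M(b)|<q^+(b)$.

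\begin{definition}[Blocking agents]
An edge $(a,b)\notin M$ \emph{blocks} $M$ if $a$ is unmatched or prefers $b$ to $M(a)$, and $b$ is under-subscribed or prefers $a$ to a member of $M(b)$. In that case $a$ is a \emph{blocking agent}. A matching without blocking agents is \emph{stable}.
\end{definition}

\begin{definition}[$\CL$-restriction~\cite{HIM16}]
An instance is \emph{$\CL$-restricted} if every $\LQ$ resource is adjacent to every agent and $\sum_b q^-(b)\le n$.
\end{definition}

Such an instance always has a feasible matching. The lists of the other resources are unrestricted.

\medskip\noindent{\bf Relaxing stability. }
By the Rural Hospitals Theorem~\cite{Roth86}, each resource receives the same number of agents in all stable matchings. So the following quantities depend only on the instance.

\begin{definition}[Deficiency and surplus]
For a stable matching $M_s$, the \emph{deficiency} and the \emph{surplus} are
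\[
d=\sum_{b\in\B}\max\{0,\,q^-(b)-|M_s(b)|\},\qquad
p=\sum_{b\in\B}\max\{0,\,|M_s(b)|-q^-(b)\}.
\]
\end{definition}

Clearly $p\le n$. If $d>0$, every feasible matching has blocking agents. Krishnaa~et~al.~\cite{KLNN23} proposed to tolerate only those who are needed for a lower-quota.

\begin{definition}[Relaxed stability]
A matching $M$ is \emph{relaxed stable} if every blocking agent is matched and each set $M(b)$ contains at most $q^-(b)$ blocking agents.
\end{definition}

The papers~\cite{KLNN23,Limaye21} study how large a feasible, relaxed stable matching can be. The definition permits as many as $\sum_b q^-(b)$ blocking agents, even when far fewer are necessary. In Fig.~\ref{fig:ex}, the stable matching is $\{(a_1,b_1),(a_2,b_2),(a_3,z)\}$ and $d=1$. Moving either $a_1$ or $a_2$ to $z$ gives a feasible, relaxed stable matching of full size. The first move creates two blocking agents, and the second creates one.

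\begin{figure}[!ht]
\centering
$\begin{array}{l@{\qquad\qquad}l}
a_1: b_1, z & [0,1]\ b_1: a_1,a_3\\
a_2: b_2, z & [0,1]\ b_2: a_2\\
a_3: b_1, z & [2,2]\ z: a_1,a_2,a_3
\end{array}$
\caption{A $\CL$-restricted instance. Each resource is preceded by its two quotas.}
\label{fig:ex}
\end{figure}

\noindent{\bf Complexity of minimizing the number of blocking agents. }
The problem $\MINBA$ asks, for a $\CL$-restricted instance, for a feasible matching with the fewest blocking agents. We write $\OPT$ for this number. Hamada~et~al.~\cite{HIM16} introduced the problem under the name Min-BR HRLQ. They proved that it is $\NP$-hard and gave a $\sqrt n$-approximation. They also showed that a constant ratio would give a constant ratio for Densest $k$-Subgraph, which is impossible under the Exponential Time Hypothesis~\cite{Man17}.

Their algorithm empties $d$ surplus positions, chosen by the cost of emptying each one alone. This loses a factor of at most $\min\{d,n/d\}$. To do better, one has to find positions that are cheap to empty \emph{together}. General properties of set functions are unlikely to suffice for this. Even for a monotone submodular cost given by a value oracle, choosing $d$ out of $p$ items at minimum cost cannot be approximated within $o(\sqrt{p/\log p})$ with polynomially many queries~\cite{SF11}.

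\subsection{Our contributions}

\noindent{\bf Our results. }
Our main result improves the exponent of the approximation ratio.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, given a $\CL$-restricted $\MANYONELQ$ instance, computes a feasible, relaxed stable matching with at most $512\,p^{1/3}\cdot\OPT$ blocking agents. In particular, $\MINBA$ has an $O(n^{1/3})$-approximation.
\end{theorem}

The comparison is with all feasible matchings, relaxed stable or not. We complement the algorithm with an inapproximability bound that assumes only $\Poly\ne\NP$.

\begin{theorem}\label{thm:apx}
For every $\epsilon>0$, it is $\NP$-hard to approximate $\MINBA$ within $1+1/e-\epsilon$, even on $\CL$-restricted $\ONEONELQ$ instances.
\end{theorem}

In Minimum $k$-Union we must choose $k$ out of $m$ given sets so that their union is smallest. Chlamt\'a\v{c}~et~al.~\cite{CDM17} give an $O(m^{1/4+\epsilon})$-approximation and show that the exponent is optimal under a hypergraph Dense versus Random conjecture. By the next result, the same conjecture rules out replacing the exponent of $p$ in Theorem~\ref{thm:main} with a constant below $1/4$.

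\begin{theorem}\label{thm:union}
A polynomial-time $\alpha(p)$-approximation for $\MINBA$ yields a polynomial-time $2\alpha(m)$-approximation for Minimum $k$-Union with $m$ sets.
\end{theorem}

Table~\ref{tab:summary} compares these results with those of~\cite{HIM16}.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|l|l|}\hline
 & {\bf Hamada et al.~\cite{HIM16}} & {\bf This work}\\\hline
Approximation ratio & $\sqrt n$ & $O(p^{1/3})$, where $p\le n$ (Thm.~\ref{thm:main})\\\hline
$\NP$-hardness & exact solution & factor $1+1/e-\epsilon$ (Thm.~\ref{thm:apx})\\\hline
Reduction from & Densest $k$-Subgraph & Minimum $k$-Union, with $p=m$ (Thm.~\ref{thm:union})\\\hline
\end{tabular}
\medskip
\caption{Results for $\MINBA$. All are for $\CL$-restricted instances.}
\label{tab:summary}
\end{table}

\noindent{\bf Techniques. }
We first show that $\MINBA$ is equivalent to deleting the fewest agents so that $d$ surplus positions become vacant in the stable matching. Deleting an agent starts a chain of reassignments, and different chains can redirect one another. Our key step (Lemmas~\ref{lem:exits} and~\ref{lem:bottleneck}) controls this interaction. Informally, fix any deletions already made and any solution of cost $K$. There is a bottleneck of size at most $K$ that is crossed by the additional chains needed to vacate \emph{any} position of that solution. So if those positions are still expensive, many of them share a point of the bottleneck. Conditioning a lifted linear program on that point reveals a group of positions that is cheap as a whole.

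Several ingredients come from earlier work. Reaching feasibility by emptying surplus positions is the approach of~\cite{HIM16}. Viewing a stable matching as a state of a network of OR/AND gates is due to Subramanian~\cite{Sub94} and Feder~\cite{Feder92}. Our relaxation is a variant of the stable matching polytope~\cite{VV89,Rothblum92}, lifted in the manner of~\cite{SA90,LS91}. The plan of either buying frequent elements or restricting to the sets through one element comes from algorithms for dense subgraphs and small unions~\cite{FKP01,CDM17}. There the elements are part of the input. Here the bottleneck lemmas provide a substitute for them.

\medskip\noindent{\bf Other related work. }
Minimizing the number of blocking \emph{pairs} is hard to approximate within $(|\A|+|\B|)^{1-\epsilon}$~\cite{HIM16}, and Mnich and Schlotter~\cite{MS20} study its parameterized complexity. Yokoi~\cite{Yokoi20} characterizes the instances that have a feasible envy-free matching. Hu and Garg~\cite{HG21} consider minimizing envy when there is none. Limaye~\cite{Limaye21} treats maximum envy-free and relaxed stable matchings under several parameters, including the deficiency. Nasre~et~al.~\cite{NNR23} extend relaxed stability to ties and to lower-quotas on both sides.

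\medskip\noindent{\em Organization of the paper. }
Section~\ref{sec:del} gives the deletion formulation. Section~\ref{sec:alg} proves Theorem~\ref{thm:main}, and Section~\ref{sec:hard} proves Theorems~\ref{thm:apx} and~\ref{thm:union}. Section~\ref{sec:disc} lists what remains open.

\section{An equivalent deletion problem}\label{sec:del}

For $X\subseteq\A$, let $M_X$ be the agent-optimal stable matching of $G-X$, with the lower-quotas ignored. We use a standard property of the Gale and Shapley algorithm~\cite{GS62,GI89}. It follows by letting the agents of $X'\setminus X$ start proposing last.

\begin{proposition}\label{prop:mono}
If $X\subseteq X'$, then every agent outside $X'$ is at least as well off in $M_{X'}$ as in $M_X$, and $|M_{X'}(b)|\le|M_X(b)|$ for every resource $b$.
\end{proposition}

If $d=0$, then $M_\emptyset$ is optimal, so assume $d>0$. Then some $\LQ$ resource is under-subscribed in $M_\emptyset$. By the $\CL$-restriction, $M_\emptyset$ matches all agents. Hence
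\begin{equation}\label{eq:pd}
p-d=n-\sum_b q^-(b)\ge 0 .
\end{equation}

We may assume $q^+(b)\le n$. Clone each resource $b$ into $q^+(b)$ \emph{seats} of capacity one. Each seat has the preference list of $b$, and agents rank the seats of $b$ consecutively in a fixed order. Call the first $q^-(b)$ seats \emph{required} and the others \emph{optional}. Cloning preserves stable matchings, and a resource holding $j$ agents fills its first $j$ seats~\cite{GI89}.

Let $H$ be the cloned instance restricted to the $n$ agents and the $n$ seats occupied in $M_\emptyset$. Let $Q_0$ be the set of optional seats of $H$, so $|Q_0|=p$. Let $V(X)$ be the set of seats of $H$ that are vacant in $M_X$. By Proposition~\ref{prop:mono}, $M_X$ matches every agent outside $X$ and uses only seats of $H$, and
\begin{equation}\label{eq:V}
|V(X)|=|X|,\qquad V(X)\subseteq V(X')\ \text{ whenever } X\subseteq X' .
\end{equation}
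Since $M_X$ is stable in $H-X$, the Rural Hospitals Theorem shows that every stable matching of $H-X$ leaves exactly $V(X)$ vacant. Call $X$ \emph{sufficient} if $|V(X)\cap Q_0|\ge d$.

\begin{lemma}\label{lem:equiv}
\emph{(a)} The blocking agents of any feasible matching form a sufficient set.

\noindent\emph{(b)} Given a sufficient set $X$, one can compute in polynomial time a feasible, relaxed stable matching whose blocking agents all lie in $X$.
\end{lemma}
\begin{proof}
(a) Let $M$ be feasible and let $X$ be its set of blocking agents. Run the agent-proposing algorithm on $G-X$. We claim that no agent is rejected by its partner in $M$. Otherwise consider the first such rejection, of $a$ by $b=M(a)$. Then $b$ holds $q^+(b)$ agents that it prefers to $a$, and one of them, say $a'$, is not in $M(b)$. The agent $a'$ is unmatched in $M$ or has not yet been rejected by $M(a')$. So $(a',b)$ blocks $M$, although $a'\notin X$. This proves the claim.

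It follows that $|M_X(b)|\le|M(b)|$ for every $b$. This is clear if $b$ is full in $M$. If $b$ is under-subscribed in $M$, an agent of $M_X(b)\setminus M(b)$ would block $M$ by the claim. Therefore the number of optional seats occupied in $M_X$ is at most $\sum_b(|M(b)|-q^-(b))$, which is at most $p-d$ by~\eqref{eq:pd}.

(b) By~\eqref{eq:V}, deleting one more agent increases $|V(\cdot)\cap Q_0|$ by $0$ or $1$. So we can find $X'\subseteq X$ with $|V(X')\cap Q_0|=d$. The number of required seats of $G$ that are vacant in $M_{X'}$ is then $d+(|X'|-d)=|X'|$. Assign the agents of $X'$ to these seats, as the $\CL$-restriction allows. The result is feasible.

Only resources that were under-subscribed in $M_{X'}$ receive new agents, and no agent outside $X'$ prefers such a resource to its partner. So all blocking agents lie in $X'$. Each of them is at a resource $b$ holding exactly $q^-(b)$ agents, so the matching is relaxed stable.\qed
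\end{proof}

\begin{corollary}\label{cor:equiv}
In a $\CL$-restricted instance with $d>0$, $\OPT$ is the minimum size of a sufficient set, and it is attained by a relaxed stable matching.
\end{corollary}

\section{Approximation algorithm}\label{sec:alg}

In this section we work in $H$, and $E$ denotes its edge set. The letter $b$ now denotes a seat.

\subsection{A relaxation and its rounding}

A preference list of length $\ell$ has $\ell+1$ \emph{gaps}: one before the first entry, one between each two consecutive entries, and one after the last entry. The first gap is the \emph{source} of the vertex, and the last gap is its \emph{sink}.

An edge $e=(a,b)$ has two \emph{inputs}: the gap $u_e$ just before $b$ in the list of $a$, and the gap $v_e$ just before $a$ in the list of $b$. It has two \emph{outputs}: the gap $e^\vee$ just after $b$ in the list of $a$, and the gap $e^\wedge$ just after $a$ in the list of $b$. For a real function $F$ on gaps, put
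\[
\Delta_eF=F(e^\vee)+F(e^\wedge)-F(u_e)-F(v_e).
\]
Summing along the lists gives
\begin{equation}\label{eq:tele}
\sum_{e\in E}\Delta_eF=\sum_{g\text{ a sink}}F(g)-\sum_{g\text{ a source}}F(g).
\end{equation}

To each gap $g$ we attach an affine function $\sigma_g$ of $x\in\mathbb R^E$:
\[
\sigma_g(x)=\begin{cases}
1-\sum\{x_e: e\text{ comes after }g\text{ in the list}\} & \text{if $g$ belongs to an agent},\\
1-\sum\{x_e: e\text{ comes before }g\text{ in the list}\} & \text{if $g$ belongs to a seat}.
\end{cases}
\]
Thus $\sigma_g=1$ at the $n$ sinks of agents and at the $n$ sources of seats. We write $y_b$ for the function at the sink of seat $b$. It measures how vacant $b$ is. Let
\[
\cost(x)=n-\sum_{e\in E}x_e=\sum_b y_b(x)=\sum_{g\text{ source of an agent}}\sigma_g(x).
\]
Let $P$ be the polytope of all $x\ge0$ that have total weight at most $1$ at every vertex and satisfy $\sigma_{e^\vee}(x)\ge\sigma_{v_e}(x)$ for all $e\in E$. Note that $\sigma_{e^\vee}=\sigma_{u_e}+x_e$ and $\sigma_{e^\wedge}=\sigma_{v_e}-x_e$. So on $P$ all $\sigma_g$ lie in $[0,1]$, and
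\begin{equation}\label{eq:gate}
\sigma_{e^\vee}+\sigma_{e^\wedge}=\sigma_{u_e}+\sigma_{v_e},\qquad
\sigma_{e^\wedge}\le\min\{\sigma_{u_e},\sigma_{v_e}\}\le\max\{\sigma_{u_e},\sigma_{v_e}\}\le\sigma_{e^\vee}.
\end{equation}
Consequently, for every concave function $\varphi$,
\begin{equation}\label{eq:conc}
\varphi(\sigma_{e^\vee})+\varphi(\sigma_{e^\wedge})\le\varphi(\sigma_{u_e})+\varphi(\sigma_{v_e}).
\end{equation}

We identify a matching with its incidence vector. A matching $M$ lies in $P$ exactly when no \emph{matched} agent blocks it. In other words, $M$ is stable in $H-X(M)$, where $X(M)$ is its set of unmatched agents. Then $\cost(M)=|X(M)|$, and the vacant seats of $M$ are $V(X(M))$. In particular, $M_X\in P$ and $\cost(M_X)=|X|$ for every $X$.

For a matching $M\in P$, put $\on(M)=\{g:\sigma_g(M)=1\}$. By~\eqref{eq:gate}, $e^\vee\in\on(M)$ if and only if at least one input of $e$ is in $\on(M)$, and $e^\wedge\in\on(M)$ if and only if both are.

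For a set $Z$ of gaps, let $\cl(Z)$ be the set obtained by applying the following rules as long as possible: if an input of $e$ is present, add $e^\vee$; if both inputs are present, add $e^\wedge$. Call $Z$ \emph{admissible} if it contains all sinks of agents and all sources of seats, and it meets the gaps of each seat in an initial segment.

\begin{lemma}\label{lem:closure}
Given an admissible set $Z$, one can compute in polynomial time a matching $M\in P$ such that $\cl(Z)\subseteq\on(M)$ and $\cost(M)$ is the number of sinks of seats in $\cl(Z)$.
\end{lemma}
\begin{proof}
Let $N=\cl(Z)$. By the two rules, $N$ meets the gaps of each seat in an initial segment, and those of each agent in a final segment.

For each seat whose sink is not in $N$, take its unique edge $e$ with $v_e\in N$ and $e^\wedge\notin N$. The rules give $u_e\notin N$ and $e^\vee\in N$. An agent has at most one edge with these last two properties, so the chosen edges form a matching $M$. It has the stated cost.

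The set $\on(M)$ agrees with $N$ on all seats and all matched agents, and it contains every gap of an unmatched agent. So $N\subseteq\on(M)$. Finally, if $v_e\in\on(M)$, then $v_e\in N$, and hence $e^\vee\in N\subseteq\on(M)$. Thus $M\in P$.\qed
\end{proof}

\begin{lemma}[Threshold rounding]\label{lem:threshold}
Given $x\in P$ and $0<\theta\le1$, one can compute in polynomial time a matching $M\in P$ such that $\cost(M)\le\cost(x)/\theta$ and $\on(M)$ contains every gap $g$ with $\sigma_g(x)\ge\theta$. In particular, every seat with $y_b(x)\ge\theta$ is vacant in $M$.
\end{lemma}
\begin{proof}
The set $Z=\{g:\sigma_g(x)\ge\theta\}$ is admissible. Let $N=\cl(Z)$ and take $M$ from Lemma~\ref{lem:closure}. Put $w_g=\min\{1,\sigma_g(x)/\theta\}$. Let $F(g)=1$ for $g\in N$, and $F(g)=w_g$ otherwise. We show that $\Delta_eF\le0$ for every edge $e$.
\begin{itemize}
\item If both inputs are in $N$, this holds because $F\le1$.
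\item If neither input is in $N$, an output lies in $N$ only if it lies in $Z$. So $F=w$ on all four gaps, and~\eqref{eq:conc} applies.
\item Suppose exactly one input is in $N$, and let $g$ be the other. Then $\sigma_{e^\wedge}(x)\le\sigma_g(x)<\theta$, so $e^\wedge\notin N$ and $F(e^\wedge)\le F(g)$. The remaining input and output both have value $1$.
\end{itemize}
A source is in $N$ only if it is in $Z$, so $F=w$ on sources. Now~\eqref{eq:tele} gives
\[
n+\cost(M)\le\sum_{\text{sinks}}F\le\sum_{\text{sources}}F\le n+\cost(x)/\theta ,
\]
as required.\qed
\end{proof}

\subsection{A common bottleneck}\label{sec:bottle}

Fix a matching $M_0\in P$ and let $N_0=\on(M_0)$. We think of the agents of $X(M_0)$ as already paid for. We define a set $J$ of \emph{exits} of $M_0$. Each exit $j$ has a gap $g_j\notin N_0$ and an affine function $L_j$.
\begin{itemize}
\item Every edge $e$ with exactly one input in $N_0$ is an exit. Here $g_j$ is the other input, and $L_j=\sigma_{g_j}-\sigma_{e^\wedge}$.
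\item Every sink $g\notin N_0$ of a seat is an exit. Here $g_j=g$ and $L_j=\sigma_g$.
\end{itemize}
By~\eqref{eq:gate}, $0\le L_j\le\sigma_{g_j}$ on $P$. There may be many exits. The next lemma says that a cheap solution uses few of them, whatever the cost of $M_0$.

\begin{lemma}\label{lem:exits}
For every $x\in P$ we have $\sum_{j\in J}L_j(x)\le\cost(x)$.
\end{lemma}
\begin{proof}
Let $F(g)=\sigma_g(x)$ for $g\in N_0$, and $F(g)=0$ otherwise. If both inputs of $e$ are in $N_0$, or neither is, the same holds for its outputs, and $\Delta_eF=0$. Otherwise $e$ is an exit $j$, and its only output in $N_0$ is $e^\vee$. If $g'$ is its input in $N_0$, then $\Delta_eF=\sigma_{e^\vee}(x)-\sigma_{g'}(x)=L_j(x)$ by~\eqref{eq:gate}.

On the right side of~\eqref{eq:tele}, the sinks of agents cancel the sources of seats, and $F\ge0$ on the sources of agents. So the exits of the first kind contribute at most the sum of $y_b(x)$ over the seats whose sink is in $N_0$. The exits of the second kind contribute the sum of $y_b(x)$ over the other seats.\qed
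\end{proof}

For a seat $b$, apply Lemma~\ref{lem:closure} to the admissible set consisting of $N_0$ and all gaps of $b$. Call the result $M^b$. The seat $b$ is vacant in $M^b$. Since $N_0\subseteq\on(M^b)$, we have $X(M_0)\subseteq X(M^b)$. The \emph{extra cost} of $b$ is
\[
m_b=|X(M^b)\setminus X(M_0)|=\cost(M^b)-\cost(M_0).
\]
Every fractional solution that vacates $b$ has to account for this cost at the exits. Moreover, it must do so at exits whose gaps have large value.

\begin{lemma}\label{lem:bottleneck}
If $x\in P$ and $y_b(x)=1$, then
\[
m_b\le 2\sum_{j\in J:\ \sigma_{g_j}(x)>1/2}L_j(x).
\]
\end{lemma}
\begin{proof}
All functions are evaluated at $x$. Let $N$ be the closure that defines $M^b$, and let $D=N\setminus N_0$. The set $D$ contains no source and no sink of an agent. It contains exactly $m_b$ sinks of seats. The function $\varphi(s)=\min\{1,2(1-s)\}$ is concave and non-increasing. Let $F(g)=\varphi(\sigma_g)$ for $g\in D$, and $F(g)=0$ otherwise.

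Consider first an edge $e$ at $b$. Since $y_b=1$, we have $\sigma_{v_e}=\sigma_{e^\wedge}=1$, and hence $\sigma_{e^\vee}=1$. So $F$ vanishes on both outputs, and $\Delta_eF\le0$.

Now let $e$ be any other edge. For each of the sets $N_0$ and $N$, the gap $e^\vee$ is in the set exactly when some input is, and $e^\wedge$ is in the set exactly when both inputs are. There are four cases.
\begin{itemize}
\item No input is in $D$. Then no output is in $D$, and $\Delta_eF=0$.
\item Both inputs are in $D$. Then so are both outputs, and $\Delta_eF\le0$ by~\eqref{eq:conc}.
\item One input $g$ is in $D$ and the other is outside $N$. The only output in $D$ is $e^\vee$. Since $\sigma_{e^\vee}\ge\sigma_g$, we get $\Delta_eF\le0$.
\item One input $g$ is in $D$ and the other is in $N_0$. Then $e$ is an exit $j$ with $g_j=g$, and the only output in $D$ is $e^\wedge$. So $\Delta_eF=\varphi(\sigma_{e^\wedge})-\varphi(\sigma_g)$. This is $0$ if $\sigma_g\le1/2$, and it is at most $2L_j$ otherwise.
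\end{itemize}
By~\eqref{eq:tele}, the sum of $F$ over all sinks is therefore at most $2\sum L_j$, taken over the exits of the first kind with $\sigma_{g_j}>1/2$.

Each of the $m_b$ sinks $g\in D$ is an exit $j$ of the second kind. If $\sigma_g\le1/2$, then $F(g)=1$. Otherwise $2L_j=2\sigma_g>1$. Adding these bounds over the sinks in $D$ proves the lemma.\qed
\end{proof}

\subsection{One round of the algorithm}

Suppose that $r\ge1$ more seats have to be vacated from a set $Q\subseteq Q_0$, and let $K$ be a budget. Let $P_K=\{x\in P:\cost(x)\le K\}$. Write its defining inequalities as $\ell_1\ge0,\dots,\ell_h\ge0$, and put $\ell_0=1$. The program $\LP(Q,r,K)$ asks for a linear functional $\pE$ on the polynomials in $x$ of degree at most two such that
\[
\pE[1]=1,\qquad
\pE[\ell_i\ell_{i'}]\ge0\ \ (0\le i,i'\le h),\qquad
\pE[y_b^2]=\pE[y_b]\ \ (b\in Q),\qquad
\sum_{b\in Q}\pE[y_b]\ge r .
\]
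This is a linear program of polynomial size in the values of $\pE$ on monomials. If $|X|\le K$ and $|V(X)\cap Q|\ge r$, then evaluation at $M_X$ is a solution.

Let $\pE$ be any solution. The point $\bar x$ with $\bar x_e=\pE[x_e]$ lies in $P_K$. In particular $r\le K$ and $r\le p$. By Farkas' lemma, every affine function $L$ that is non-negative on $P_K$ is a non-negative combination of $\ell_0,\dots,\ell_h$. Hence $\pE[LL']\ge0$ for any two such functions. If $\pE[L]>0$, define the \emph{conditioned point} $x^L$ by $x^L_e=\pE[Lx_e]/\pE[L]$. Then
\begin{equation}\label{eq:cond}
x^L\in P_K,\qquad f(x^L)=\pE[Lf]/\pE[L]\ \text{ for every affine }f .
\end{equation}
If $\pE[L]=0$, then $\pE[Ly_b]=0$ for all $b$, because $0\le y_b\le1$ on $P_K$. For $b\in Q$ with $\pE[y_b]>0$, the constraint on $y_b^2$ gives $y_b(x^{y_b})=1$.

Put $\lambda=p^{1/3}$ and, for real $r>0$,
\[
\pi(r)=\min\bigl\{1,(\lambda/r)^{3/2}\bigr\}+\min\bigl\{\lambda^{1/2}r^{-3/4},\ \lambda^3r^{-2}\bigr\}.
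\]
The two minima switch terms at $r=\lambda$ and $r=\lambda^2$ respectively. The function $\pi$ is non-increasing, so
\begin{equation}\label{eq:sum}
\sum_{i\ge1}\pi(i)\le\int_0^\infty\pi(s)\,ds=(\lambda+2\lambda)+(4\lambda+\lambda)=8\lambda .
\end{equation}
The next lemma vacates seats at a price of $O(K\pi(r))$ each.

\begin{lemma}\label{lem:round}
Given a solution of $\LP(Q,r,K)$, one can compute in polynomial time a set $X$ of agents such that $c=|V(X)\cap Q|$ is positive and
\[
|X|\le64\,K\,\pi(r)\min\{c,r\}.
\]
\end{lemma}
\begin{proof}
When we \emph{round} a point at $\theta$, we mean that we apply Lemma~\ref{lem:threshold} and take the unmatched agents of the resulting matching.

\medskip\noindent{\bf Case 1: $r\le\lambda$.}
Choose $b\in Q$ with $\pE[y_b]>0$, and round $x^{y_b}$ at $1$. This vacates $b$ with at most $K$ agents, and $\pi(r)\ge1$.

\medskip\noindent{\bf Case 2: $r\ge\lambda^2$.}
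Round $\bar x$ at $\theta=r/(2p)$. The seats of $Q$ with $y_b(\bar x)<\theta$ have total value at most $r/2$, so $c\ge r/2$. Also $|X|\le2Kp/r\le2K\pi(r)r$, since $\pi(r)\ge p/r^2$.

\medskip\noindent{\bf Case 3: $\lambda<r<\lambda^2$.}
Put $\rho=r\pi(r)=(p/r)^{1/2}+\lambda^{1/2}r^{1/4}$. Then
\begin{equation}\label{eq:rho}
\rho^2\ge p/r,\qquad \rho^2\ge\lambda\sqrt r\ge r\ge1 .
\end{equation}
Let $M_0$ be the matching that Lemma~\ref{lem:threshold} gives for $\bar x$ and $\theta=1/\rho$. Define its exits and extra costs as in Section~\ref{sec:bottle}. Since $g_j\notin\on(M_0)$, we have
\begin{equation}\label{eq:rare}
\cost(M_0)\le\rho K,\qquad \pE[\sigma_{g_j}]<1/\rho\ \text{ for all }j\in J .
\end{equation}

\noindent{\em Step 1: seats of small extra cost.}
Call $b\in Q$ \emph{light} if $m_b\le\rho K/r$. Suppose at least $r/2$ seats are light. Choose $\lceil r/2\rceil$ of them, and let $X$ be the union of their sets $X(M^b)$. Then $c\ge r/2$ by~\eqref{eq:V}, and $|X|\le\rho K+r\cdot\rho K/r=2K\pi(r)r$. So we are done in this situation.

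Otherwise let $Q'$ be the set of seats of $Q$ that are not light and have $\pE[y_b]\ge r/(4p)$. Then
\begin{equation}\label{eq:mass}
\sum_{b\in Q'}\pE[y_b]\ge r-r/2-r/4=r/4 .
\end{equation}

\noindent{\em Step 2: an exit shared by many seats.}
For $j\in J$, let
\[
R_j=\bigl\{b\in Q':\ \pE[\sigma_{g_j}y_b]>\pE[y_b]/2\bigr\}.
\]
For $b\in Q'$, apply Lemma~\ref{lem:bottleneck} to the point $x^{y_b}$ and multiply by $\pE[y_b]$. By~\eqref{eq:cond},
\[
\sum_{j:\ b\in R_j}\pE[L_jy_b]\ \ge\ \frac{m_b}{2}\,\pE[y_b]\ \ge\ \frac{\rho K}{2r}\,\pE[y_b].
\]
Summing over $b$ and using~\eqref{eq:mass} gives
\[
\sum_{j\in J}\sum_{b\in R_j}\pE[L_jy_b]\ge\rho K/8 .
\]
On the other hand, Lemma~\ref{lem:exits} applied to $\bar x$ gives $\sum_j\pE[L_j]\le K$. The exits with $\pE[L_j]=0$ contribute to neither sum. So we can fix an exit $j$ with $\pE[L_j]>0$ and
\begin{equation}\label{eq:many}
\sum_{b\in R_j}y_b(x^{L_j})\ge\rho/8 .
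\end{equation}

\noindent{\em Step 3: a point with large values on $R_j$.}
Write $\sigma=\sigma_{g_j}$. Since $\pE[\sigma]\ge\pE[L_j]>0$, the point $x^\sigma$ is defined. Put $\theta_0=r\rho/(16p)$. For every $b\in R_j$, by~\eqref{eq:rare},
\[
y_b(x^\sigma)=\frac{\pE[\sigma y_b]}{\pE[\sigma]}>\frac{r}{8p}\cdot\rho=2\theta_0 .
\]
In particular $\theta_0<1$. Let $x'$ be whichever of $x^{L_j}$ and $x^\sigma$ has the larger value of $\sum_{b\in R_j}y_b$, and call that value $\mu$. Then $x'\in P_K$. We have $\mu\ge\rho/8$ by~\eqref{eq:many}, and also $\mu\ge2\theta_0|R_j|$. Hence the seats of $R_j$ with $y_b(x')\ge\theta_0$ have total value at least $\mu/2\ge\rho/16$.

\medskip\noindent{\em Step 4: rounding.}
Let $\nu(s)$ be the number of seats $b\in R_j$ with $y_b(x')\ge s$. Choose $\theta\in[\theta_0,1]$ maximizing $\theta\nu(\theta)$. The maximum is attained at one of the values $y_b(x')$. Then
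\[
\frac{\rho}{16}\le\theta_0\nu(\theta_0)+\int_{\theta_0}^1\nu(s)\,ds\le\theta\nu(\theta)\Bigl(1+\ln\frac1{\theta_0}\Bigr).
\]
Put $\zeta=\lambda/\sqrt r\ge1$. Since $\rho\ge\sqrt r$, we have $1/\theta_0\le16\zeta^3$. So $1+\ln(1/\theta_0)\le4+3\ln\zeta\le4\zeta$.

Round $x'$ at $\theta$. This gives $c\ge\nu(\theta)\ge1$ and $|X|\le K/\theta$. By~\eqref{eq:rho},
\[
|X|\le\frac{64K\zeta\,\nu(\theta)}{\rho}\le\frac{64K\rho}{r}\,c=64K\pi(r)c
\qquad\text{and}\qquad
|X|\le\frac{K}{\theta_0}=\frac{16Kp}{r\rho}\le16K\rho=16K\pi(r)r .
\]
This proves the bound. All steps take polynomial time, since the thresholds are algebraic numbers of bounded degree and can be compared exactly with rationals.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{algorithm}[!ht]
\begin{algorithmic}[1]
\Statex {\bf Input:} a $\CL$-restricted $\MANYONELQ$ instance $G$
\Statex {\bf Output:} a feasible, relaxed stable matching
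\State Compute $M_\emptyset$. If it is feasible, return it.
\State Construct $H$ and $Q_0$, and set $Y=\emptyset$.
\While{$|V(Y)\cap Q_0|<d$}
\State Set $Q=Q_0\setminus V(Y)$ and $r=d-|V(Y)\cap Q_0|$.
\State Solve $\LP(Q,r,K)$ for the least $K\in\{1,\dots,n\}$ for which it is feasible.
\State Compute $X$ by Lemma~\ref{lem:round}, and set $Y=Y\cup X$.
\EndWhile
\State Return the matching that Lemma~\ref{lem:equiv}(b) gives for $Y$.
\end{algorithmic}
\caption{Approximation algorithm for $\MINBA$}
\label{algo:main}
\end{algorithm}

\begin{lemma}
Algorithm~\ref{algo:main} runs in polynomial time and returns a feasible, relaxed stable matching with at most $512\,p^{1/3}\cdot\OPT$ blocking agents.
\end{lemma}
\begin{proof}
We may assume $d>0$. Every round works in the same instance $H$. By Corollary~\ref{cor:equiv}, there is a sufficient set $X^*$ of size $\OPT$. In each round $|Q_0\setminus Q|=d-r$, so $|V(X^*)\cap Q|\ge r$. Hence the program is feasible for some $K\le\OPT$.

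\noindent{\bf Running time.} By~\eqref{eq:V}, a round lowers $r$ by at least $c'=\min\{c,r\}\ge1$. So there are at most $d$ rounds, and each takes polynomial time.

\noindent{\bf Approximation ratio.} Since $\pi$ is non-increasing, a round adds at most
\[
64\,\OPT\cdot\pi(r)\,c'\le64\,\OPT\sum_{i=r-c'+1}^{r}\pi(i)
\]
agents to $Y$. The ranges of $i$ in different rounds are disjoint. By~\eqref{eq:sum}, the final set has size at most $512\lambda\cdot\OPT$. It is sufficient, so Lemma~\ref{lem:equiv}(b) applies.\qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Hardness results}\label{sec:hard}

Both reductions use Corollary~\ref{cor:equiv}. Replacing every resource by its seats preserves the $\CL$-restriction and does not change $H$, $Q_0$ or $d$. It therefore preserves $\OPT$, so it is enough to construct $\MANYONELQ$ instances. Any part of a preference list that we do not specify is ordered arbitrarily.

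\subsection{Proof of Theorem~\ref{thm:apx}}

We use the following form of Feige's hardness result for maximum coverage~\cite{Feige98}. Fix a small $\delta>0$. Given sets $S_1,\dots,S_m\subseteq U$, all of size $s$, and $k=|U|/s$, it is $\NP$-hard to distinguish these cases:
\begin{itemize}
\item {\sc Yes}: some $k$ of the sets partition $U$.
\item {\sc No}: any $k$ of the sets cover at most $(1-1/e+\delta)|U|$ elements.
\end{itemize}
We may assume that the sets cover $U$, so $m\ge k$. By duplicating elements and sets, we may also assume that $s\ge1/\delta$ and that each element $u$ lies in $D_u\ge2$ sets. Let $W=\lceil2/\delta\rceil$.

\medskip\noindent{\bf Reduction:}
Each set $S_i$ has a resource $b_i$ and a \emph{holder} $a_i$. Each element $u$ has a resource $b_u$ and a holder $a_u$. For every $i$, every $u\in S_i$ and $1\le w\le W$, there is an \emph{applicant} $a_{i,u,w}$. The $\LQ$ resources are a resource $c_{u,w}$ for each pair $(u,w)$, and a resource $z$. Put $q_z=W|U|+|U|+k$.

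\medskip\noindent{\bf Preference lists:}
The lists and quotas are shown in Fig.~\ref{fig:red}. Every agent appends the $\LQ$ resources not yet on its list.

\begin{figure}[!ht]
\centering
$\begin{array}{l@{\qquad\quad}rl}
a_i:\ b_i,\ z & [0,1] & b_i:\ a_i,\ \text{the applicants } a_{i,\cdot,\cdot}\\
a_u:\ b_u,\ z & [0,1] & b_u:\ a_u,\ \text{the applicants } a_{\cdot,u,\cdot}\\
a_{i,u,w}:\ b_i,\ c_{u,w},\ b_u,\ z & [D_u-1,D_u-1] & c_{u,w}:\ \text{the applicants } a_{\cdot,u,w},\ \text{all other agents}\\
 & [q_z,q_z] & z:\ \text{all agents}
\end{array}$
\caption{The instance constructed from maximum coverage.}
\label{fig:red}
\end{figure}

\noindent{\bf Properties of the reduced instance. }
The number of agents exceeds the sum of the lower-quotas by $m-k\ge0$, so the instance is $\CL$-restricted. In $M_\emptyset$ every holder gets its first choice. For each pair $(u,w)$, the resource $c_{u,w}$ is full, and its one rejected applicant ends at $z$. Thus $d=|U|+k$, and $Q_0$ consists of all the $b_i$ and $b_u$.

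\begin{lemma}
In the {\sc Yes} case, $\OPT\le(1+\delta)W|U|$. In the {\sc No} case, $\OPT\ge(1+1/e-2\delta)W|U|$.
\end{lemma}
\begin{proof}
Suppose the sets indexed by $I$ partition $U$. Delete all holders $a_u$. For each $i\in I$, delete $a_i$ and all applicants $a_{i,\cdot,\cdot}$. This removes $|U|+k+W|U|\le(1+\delta)W|U|$ agents and vacates $b_i$ for $i\in I$. Each $c_{u,w}$ can now hold all of its remaining applicants, so no agent proposes to $b_u$. Hence the deleted set is sufficient.

Now consider the {\sc No} case, and let $X$ be sufficient. Let $I$ be the set of indices $i$ with $b_i$ vacant in $M_X$. Let $T$ be the set of elements $u$ with $b_u$ vacant. Since $|I|+|T|\ge|U|+k$, we can write $|I|=k+j$ with $j\ge0$ and $|T|\ge|U|-j$. Let $C=\bigcup_{i\in I}S_i$.

For $i\in I$, all $Ws$ applicants whose first choice is $b_i$ lie in $X$. Next, fix $u\in T\setminus C$ and $w$. Since $b_u$ is vacant, each of the $D_u$ applicants $a_{i,u,w}$ is deleted, or is at $b_i$, or is at $c_{u,w}$. They do not all fit into $c_{u,w}$. So one of them is deleted, or it occupies $b_i$, in which case the holder $a_i$ is deleted. Charge $(u,w)$ to this deleted agent. Different pairs charge different agents, and none of these agents is an applicant of a set in $I$. Therefore
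\[
|X|\ge W\bigl(s|I|+|T\setminus C|\bigr).
\]
If $j>k$, this is at least $2W|U|$. Otherwise $j\le k\le\delta|U|$. Using $|C|\le(1-1/e+\delta)|U|+js$, we get
\[
|X|/W\ge(|U|+js)+(|U|-j)-(1-1/e+\delta)|U|-js\ge(1+1/e-2\delta)|U| ,
\]
as claimed.\qed
\end{proof}

Taking $\delta$ small enough proves Theorem~\ref{thm:apx}.

\subsection{Proof of Theorem~\ref{thm:union}}

This reduction follows the idea that Hamada~et~al.~\cite{HIM16} used for dense subgraphs, while keeping $p$ equal to the number of sets. Let $S_1,\dots,S_m\subseteq U$ and $1\le k\le m$ be given. Let $\kappa$ be the smallest size of a union of $k$ sets. The case $\kappa=0$ is trivial, so assume $\kappa\ge1$.

\medskip\noindent{\bf Reduction:}
Create a resource $z$ with a complete list and both quotas equal to $k|U|+k$. For each $i$, create a resource $b_i$ with quotas $[0,1]$ and a holder $a_i$ with list $b_i,z$. For each $u\in U$, create $k$ agents, the \emph{copies} of $u$. They list the resources $b_i$ with $u\in S_i$, and then $z$. The resource $b_i$ lists $a_i$ first, and then the copies of the elements of $S_i$.

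The instance is $\CL$-restricted. In $M_\emptyset$ the holders get their first choices and all copies go to $z$. Thus $d=k$ and $p=m$.

Deleting the holders of $k$ optimal sets and the copies of all their elements is sufficient. So $\OPT\le k+k\kappa\le2k\kappa$.

Conversely, let $X$ be the set of blocking agents of an $\alpha(m)$-approximate solution. By Lemma~\ref{lem:equiv}(a), we can find $k$ resources $b_i$ that are vacant in $M_X$. Let $C$ be the union of the corresponding sets. Each copy of an element of $C$ either lies in $X$ or occupies some $b_{i'}$ whose holder lies in $X$. Hence $k|C|\le|X|\le2\alpha(m)k\kappa$. This proves Theorem~\ref{thm:union}.

\section{Concluding Remarks}\label{sec:disc}

Under the $\CL$-restriction, the lower-quotas can be met in polynomial time with $O(n^{1/3})$ times the least possible number of blocking agents. Requiring relaxed stability does not increase this least number. We did not optimize the constant in Theorem~\ref{thm:main}, so the gain over~\cite{HIM16} is asymptotic.

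We have not determined the optimal ratio. In terms of the surplus $p$, our exponent is $1/3$, while Theorem~\ref{thm:union} gives evidence only against exponents below $1/4$. The analysis loses the full factor $p^{1/3}$ only when the remaining demand is near $p^{1/3}$ or $p^{2/3}$. It is open whether further rounds of conditioning, along the lines of~\cite{CDM17}, can handle both ranges.

The $\CL$-restriction enters the algorithm only through Section~\ref{sec:del}. Without it, the deleted agents need not be acceptable to the deficient resources, and our guarantee does not apply.

\end{document}
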